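# ON-POLICY Q-LEARNING WITH KERNELS: NECESSARY AND SUFFICIENT CONDITIONS FOR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barty, Girardeau, Roy and Strugarek extended Q-learning to continuous state spaces by means of kernel updates. Their convergence theorem requires a fixed exploration law and two hypotheses on the random iterates. We analyse the same iterates under history-dependent exploration, such as the ε-greedy rule, for every finite-horizon Borel problem with square-integrable costs.

For Gaussian and similar kernels and monotone parameters, the averaged iterates converge on all problems if and only if three conditions hold: the steps $\rho_k$ vanish, the bandwidths $\eta_k$ satisfy $\sum\rho_k\eta_k^d=\infty$, and the exploration probabilities stay bounded below. We also prove almost sure convergence without averaging, under mild regularity for these kernels and on all problems for a dyadic kernel. An example shows that, for the Gaussian kernel, no choice of steps and bandwidths makes averaging unnecessary.

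## 1. Introduction

A Markov Decision Problem (MDP) asks for feedback controls that minimize the expected cost of a randomly perturbed system. When there are finitely many states, the Q-learning algorithm [WD92] solves it from simulated transitions. The way in which controls are tried matters little, provided each is tried often enough in each state. The agent may therefore favour the controls that currently look best, which is called on-policy exploration.

When the state is continuous, each observation must be shared among neighbouring states. Ormoneit and Sen [OS02] did this by batch kernel regression. Barty, Girardeau, Roy and Strugarek [BGRS06] proposed a recursive method, which adds one kernel to each Q-function per episode. Their Theorem 2.2 gives almost sure convergence in $L^2$, with two restrictions. First, its hypotheses (4a) and (4b) bound the smoothing error and the variance along the random iterates, and are not derived from the data of the problem. Second, the law of the controls must be the same in all episodes. Their Remark 2.3 recommends ε-greedy exploration, which the theorem does not cover.

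Later guarantees for continuous states rest on regularity of the model. This is so for kernel averages [Car14], nearest neighbours [SX18], optimistic discretization [SBY19] and quantization [KSY23]. Wang [Wan26] proves almost sure convergence to a smoothed fixed point, for a continuous model and a fixed behaviour policy. Two recent works allow adaptive data, but refit a regression at each round. Bloor et al. [BMTR26] assume Bellman completeness in a reproducing kernel space and densities bounded below. The bounds of Haußmann et al. [HCK26] involve a coverage condition and the Bellman approximation error of a function class. Several of these works give rates or treat infinite horizons, which we do not. For linear approximation, ε-greedy Q-learning is known to behave badly in general [GT22, MM26].

We keep the iterates of [BGRS06] and remove both restrictions. Our main result, Theorem 2.5, determines exactly which monotone parameters make the averaged iterates converge for all problems and all exploration rules. It assumes no continuity, density, compactness or completeness, and the steps need not be square summable. To our knowledge, no earlier convergence theorem for this algorithm covers either on-policy exploration or arbitrary Borel models. Theorems 2.7 and 2.8 give the conclusion of [BGRS06] itself, almost sure convergence without averaging, in the on-policy case. Theorem 3.1 shows that averaging cannot be removed from Theorem 2.5.

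The proof uses an energy inequality of the kind familiar in online least squares [CLW96, Vov05]. Kernel least mean squares with a varying bandwidth was studied in [CLZP14], and the nesting of Gaussian reproducing kernel spaces is classical [SHS06]. So are the averaging of iterates [PJ92] and the propagation of Bellman errors through density ratios [MS08]. Our energy is chosen so that it does not involve the sampling law and does not increase when the bandwidth shrinks.

Section 2 describes the problem and the algorithm and proves the convergence theorems. Section 3 constructs a task on which the unaveraged iterates are unbounded.

## 2. Theoretical Framework

**2.1. The control problem.** Fix a horizon $T$, a Borel state space $S\subseteq\mathbb R^d$ and finite control sets $\mathbb U_0,\dots,\mathbb U_{T-1}$. Put $M=\prod_j|\mathbb U_j|$. The initial state $X_0$ and the noises $W_1,\dots,W_T$ are independent, and
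$$X_{j+1}=f_j(Z_j,W_{j+1}),\qquad Z_j=(X_j,U_j).$$
The total cost is $\sum_{j<T}L_j(Z_j,W_{j+1})+G(X_T)$. All maps are Borel.

Let $\mathbb E^\circ$ be the expectation when the controls are independent and uniform, and let $\mu_j$ be the corresponding law of $Z_j$. The norm $\|\cdot\|_{\mu_j}$ of $L^2(\mu_j)$ is equivalent to the one used in [BGRS06]. We call these data a *problem* if each $L_j(Z_j,W_{j+1})$ and $G(X_T)$ is square integrable under $\mathbb E^\circ$.

Dynamic programming defines $V_T^*=G$ and
$$Q_j^*(z)=\mathbb E\big[L_j(z,W_{j+1})+V_{j+1}^*(f_j(z,W_{j+1}))\big],\qquad V_j^*(x)=\min_uQ_j^*(x,u).$$
By backward induction and Jensen's inequality, $Q_j^*$ is defined $\mu_j$-a.e. and belongs to $L^2(\mu_j)$. We fix finite Borel versions.

**2.2. Exploration rules.** The agent observes episodes $\omega^k=(X_0^k,U_0^k,W_1^k,\dots,U_{T-1}^k,W_T^k)$ for $k\ge1$. Each initial state and each noise is drawn independently of everything that precedes it. Let $\mathcal F_k$ be the history at the end of episode $k$.

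An exploration rule is *$(p_k)$-soft* if, given everything that precedes it, $U_j^k$ takes each value with probability at least $p_k$. It is *soft* if this holds with a constant $p_k=p>0$. The dependence on the past is otherwise arbitrary. In particular, the ε-greedy rule is soft, however ties are broken.

Given nonincreasing deterministic weights $\gamma_k>0$, we write
$$\Gamma_n=\sum_{k=1}^n\gamma_k,\qquad \operatorname{Av}_n(y_k)=\frac1{\Gamma_n}\sum_{k=1}^n\gamma_ky_k .$$

**Lemma 2.1.** *Let $\psi\ge0$ be a Borel function of an episode. Under a $(p_k)$-soft rule,*
$$p_k^T\,\mathbb E^\circ\psi\le\mathbb E[\psi(\omega^k)\mid\mathcal F_{k-1}]\le M\,\mathbb E^\circ\psi. \tag{1}$$
*Here $\psi$ may also depend on $\mathcal F_{k-1}$, which $\mathbb E^\circ$ then holds fixed. If $\psi$ is deterministic and $\Gamma_n\to\infty$, then*
$$\limsup_n\operatorname{Av}_n(\psi(\omega^k))\le M\,\mathbb E^\circ\psi\quad\text{a.s.} \tag{2}$$

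**Proof.** For each of the $M$ control sequences $\mathbf u$, let $\omega^{k,\mathbf u}$ be $\omega^k$ with its controls replaced by $\mathbf u$. Then
$$\psi(\omega^k)=\sum_{\mathbf u}\psi(\omega^{k,\mathbf u})\prod_j\mathbf 1_{\{U_j^k=u_j\}}\le\Psi_k:=\sum_{\mathbf u}\psi(\omega^{k,\mathbf u}),$$
and $\mathbb E[\Psi_k\mid\mathcal F_{k-1}]=M\mathbb E^\circ\psi$. For the lower bound, integrate out $W_T^k,U_{T-1}^k,W_{T-1}^k,\dots$ in this order. Each indicator contributes a factor of at least $p_k$.

If $\psi$ is deterministic, the $\Psi_k$ are i.i.d., so their arithmetic means converge a.s. to $M\mathbb E^\circ\psi$. Since $\gamma_k$ is nonincreasing, summation by parts writes $\operatorname{Av}_n(\Psi_k)$ as a convex combination of these means. The weight of each fixed mean tends to zero, which gives (2). □

The next lemma handles functions that do depend on the past. Put $\ell_k=\log\log(k+15)\geq 1$.

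**Lemma 2.2.** *Assume $\Gamma_n\to\infty$. Let $y_k\ge0$ be $\mathcal F_k$-measurable with $\gamma_ky_k\le c\,\Gamma_k/\ell_k$ for a constant $c>0$, and let $\bar y_k=\mathbb E[y_k\mid\mathcal F_{k-1}]$. Almost surely, for all large $n$,*
$$\operatorname{Av}_n(\bar y_k)\le2\operatorname{Av}_n(y_k)+16c,\qquad \operatorname{Av}_n(y_k)\le2\operatorname{Av}_n(\bar y_k)+16c .$$

**Proof.** Let $m$ be a large integer and consider the indices $k$ with $\Gamma_k\le2^m$. Either $\Gamma_k\le2^{m/2}$, or $k>2^{m/2}/\gamma_1$ and hence $\ell_k\ge\frac12\log m$. In both cases $\gamma_ky_k\le\beta:=2c\,2^m/\log m$.

On $[0,1]$ we have $e^{-t}\le1-t/2$ and $e^t\le1+2t$. Hence
$$\exp\Big(\beta^{-1}\sum_{k\le n}\gamma_k(\bar y_k/2-y_k)\Big)\quad\text{and}\quad\exp\Big(\beta^{-1}\sum_{k\le n}\gamma_k(y_k-2\bar y_k)\Big)$$
are supermartingales on this range of indices. By the maximal inequality, each exceeds $m^2$ with probability at most $m^{-2}$. By Borel–Cantelli, for all large $m$ both sums stay below $2\beta\log m=4c\,2^m$. This is at most $8c\,\Gamma_n$ when $2^{m-1}<\Gamma_n\le2^m$. □

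**2.3. The algorithm and its energy.** We use the following class of kernels.

**(K)** *The function $K:\mathbb R^d\to[0,1]$ is continuous, even and integrable, with $K(0)=1$. Its Fourier transform $\hat K$ is positive, and $t\mapsto\hat K(t\zeta)$ is nonincreasing on $[0,\infty)$ for every $\zeta$.*

The Gaussian $e^{-|x|^2}$ proposed in [BGRS06] satisfies (K), as do $e^{-|x|}$ and the Matérn kernels. Under (K), $\hat K$ is integrable and $K$ is uniformly continuous. Throughout, the steps $\rho_k\in(0,1]$ and the bandwidths $\eta_k>0$ are deterministic and nonincreasing.

**Algorithm 2.3** ([BGRS06, Algorithm 2.1]). *Start from $Q_j^0=0$. Write $V_j^k=\min_uQ_j^k(\cdot,u)$ for $j<T$, and $V_T^k=G$. After episode $k$, set for each $j<T$*
$$Y_j^k=L_j(Z_j^k,W_{j+1}^k)+V_{j+1}^{k-1}(X_{j+1}^k),\qquad\Delta_j^k=Y_j^k-Q_j^{k-1}(Z_j^k),$$
$$Q_j^k(x,u)=Q_j^{k-1}(x,u)+\rho_k\Delta_j^k\,\mathbf 1_{\{u=U_j^k\}}\,K\Big(\frac{x-X_j^k}{\eta_k}\Big).$$

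From now on the weights are $\gamma_k=\rho_k\eta_k^d\int K$. The *averaged iterate* is
$$\bar Q_j^n=\operatorname{Av}_n(Q_j^{k-1})=\sum_{k\le n}\Big(1-\frac{\Gamma_k}{\Gamma_n}\Big)(Q_j^k-Q_j^{k-1}).$$
It only reweights the kernels already stored, and it does not enter the recursion.

By induction on $k$, $\sup|Q_j^k|$ is square integrable, which justifies the expectations taken below. We use the notation
$$a_j^k=\|Q_j^k-Q_j^*\|_{\mu_j}^2,\qquad b_j^k=(V_j^{k-1}-V_j^*)(X_j^k),\qquad a_T^k=b_T^k=0,$$
$$\xi_j(z,w)=L_j(z,w)+V_{j+1}^*(f_j(z,w))-Q_j^*(z),\qquad \xi_j^k=\xi_j(Z_j^k,W_{j+1}^k).$$
The variable $\xi_j^k$ is centred given everything that precedes $W_{j+1}^k$, and $\sup_k\mathbb E(\xi_j^k)^2<\infty$ by (1). Moreover $|b_j^k|\le\max_u|Q_j^{k-1}-Q_j^*|(X_j^k,u)$. Hence
$$Y_j^k=Q_j^*(Z_j^k)+\xi_j^k+b_{j+1}^k,\qquad\mathbb E[(b_j^k)^2\mid\mathcal F_{k-1}]\le M^2a_j^{k-1}. \tag{3}$$

Let $\varphi_k=K(\cdot/\eta_k)/(\eta_k^d\int K)$, so that $\gamma_k\varphi_k(0)=\rho_k$. For $z=(x,u)$, let $\varphi_{k,z}(y,v)=\varphi_k(y-x)\mathbf 1_{\{v=u\}}$. The update then reads $Q_j^k=Q_j^{k-1}+\gamma_k\Delta_j^k\varphi_{k,Z_j^k}$. We write $L^2$ for the space built on Lebesgue measure times counting measure on $\mathbb R^d\times\mathbb U_j$. Convolutions act on the state variable.

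**Lemma 2.4.** *Assume (K). Fix $j$ and $g\in L^2$, and put*
$$g_k=\varphi_k*g,\qquad h_k=Q_j^{k-1}-g_k,\qquad D_k=h_k(Z_j^k).$$
*There are $\mathcal F_k$-measurable variables $\Lambda_k\ge0$ such that*
$$\gamma_k\sup h_k^2\le\rho_k\Lambda_{k-1} \tag{4}$$
*and, for every decomposition $Y_j^k-g_k(Z_j^k)=B_k+\chi_k$,*
$$\Lambda_n+\sum_{k\le n}\gamma_kD_k^2\le\|g\|_{L^2}^2+2\sum_{k\le n}\gamma_k\big(B_k^2+\rho_k\chi_k^2+(1-\rho_k)\chi_kD_k\big). \tag{5}$$

**Proof.** Consider the Hilbert norms
$$|h|_k^2=(2\pi)^{-d}\sum_u\int\frac{|\hat h(\zeta,u)|^2}{\hat\varphi_k(\zeta)}\,d\zeta .$$
The function $\hat\varphi_k(\zeta)=\hat K(\eta_k\zeta)/\hat K(0)$ lies in $(0,1]$ and is nondecreasing in $k$. So $|h|_k$ is nonincreasing in $k$. For continuous $h$ of finite norm, Fourier inversion and Plancherel's identity give
$$\langle h,\varphi_{k,z}\rangle_k=h(z),\quad|\varphi_{k,z}|_k^2=\varphi_k(0),\quad\langle h,g_k\rangle_k=\langle h,g\rangle_{L^2},\quad|g_k|_k\le\|g\|_{L^2}.$$

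Define $\Lambda_0=\|g\|_{L^2}^2$ and
$$\Lambda_k=|Q_j^k|_k^2-2\langle Q_j^k,g\rangle_{L^2}+\|g\|_{L^2}^2 .$$
Expanding the square shows that $|h_k|_k^2\le\Lambda_{k-1}$. This gives nonnegativity, and (4) follows by Cauchy–Schwarz.

Inserting the update and using the monotonicity of the norms, we get
$$\Lambda_k\le\Lambda_{k-1}+\gamma_k\big(2\Delta_j^kD_k+\rho_k(\Delta_j^k)^2\big).$$
Drop the indices. Since $\Delta=B+\chi-D$,
$$\begin{aligned}2\Delta D+\rho\Delta^2&=-(2-\rho)D^2+2(1-\rho)(B+\chi)D+\rho(B+\chi)^2\\&\le-D^2+2B^2+2\rho\chi^2+2(1-\rho)\chi D,\end{aligned}$$
where we used $2BD\le B^2+D^2$. Summing over $k$ gives (5). □

**2.4. Convergence proof.** Inequality (5) holds along every path, whatever the exploration rule. It leads to our main result.

**Theorem 2.5.** *Assume (K), and let $p_k\in(0,\frac12]$ be nonincreasing. The following are equivalent.*

*(i) The parameters satisfy*
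$$\rho_k\to0,\qquad\sum_k\rho_k\eta_k^d=\infty,\qquad\inf_kp_k>0 .$$

*(ii) For every problem, every $(p_k)$-soft rule and every $j$, $\ \mathbb E\operatorname{Av}_n(a_j^{k-1})\to0$.*

*(iii) For every problem with bounded costs, every $(p_k)$-soft rule and every $j$, $\ \|\bar Q_j^n-Q_j^*\|_{\mu_j}\to0$ in probability.*

*If (i) holds and $\rho_k=O(1/\log\log k)$, then for every problem, every soft rule and every $j$,*
$$\|\bar Q_j^n-Q_j^*\|_{\mu_j}^2\le\operatorname{Av}_n\big(\|Q_j^{k-1}-Q_j^*\|_{\mu_j}^2\big)\longrightarrow0\quad\text{a.s.} \tag{6}$$
*In that case the expected cost of a policy that is greedy for $\bar Q^n$ converges a.s. to the optimal cost.*

**Proof.** The inequality in (6) is Jensen's, and it shows that (ii) implies (iii). In steps 1–4 we assume (i) and put $p=\inf p_k$. Constants $C$ do not depend on $k$, $n$, $g$ or $\delta$.

**1. Approximation.** For each $j$ and $\delta>0$, there is a continuous, compactly supported $g$ such that
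$$g_k\to g_\infty\ \text{uniformly},\qquad\|Q_j^*-g_\infty\|_{\mu_j}^2\le\delta. \tag{7}$$
If $\eta_k\to0$, then $g_\infty=g$, and such functions are dense in $L^2(\mu_j)$.

Otherwise $\varphi_k$ converges in $L^1$ to a rescaled kernel $\varphi_\infty$, and $g_\infty=\varphi_\infty*g$. Suppose $h\in L^2(\mu_j)$ is orthogonal to all such functions. For each $u$, the finite signed measure $h(x,u)\mu_j(dx,\{u\})$ then has zero convolution with $\varphi_\infty$. As $\hat\varphi_\infty>0$, this measure vanishes. So these functions are dense too.

**2. Convergence in mean.** Apply (5) with $\chi_k=\xi_j^k$ and $B_k=b_{j+1}^k+(Q_j^*-g_k)(Z_j^k)$. We have $\mathbb E[\chi_kD_k]=0$, and $\mathbb ED_k^2\ge p^T\mathbb E\|h_k\|_{\mu_j}^2$ by (1). With (1) and (3), we obtain for every $g\in L^2$
$$\sum_{k\le n}\gamma_k\mathbb Ea_j^{k-1}\le C\|g\|_{L^2}^2+C\sum_{k\le n}\gamma_k\big(\rho_k+\|Q_j^*-g_k\|_{\mu_j}^2+\mathbb Ea_{j+1}^{k-1}\big). \tag{8}$$
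Take $g$ as in (7), divide by $\Gamma_n$, and let $n\to\infty$ and then $\delta\to0$. Backward induction on $j$ gives (ii).

**3. Almost sure convergence.** Assume also that $\rho_k\ell_k$ is bounded. We prove (6) by backward induction, together with the property
$$\operatorname{Av}_n\big((b_j^k)^2\big)\to0\quad\text{a.s.} \tag{$P_j$}$$
Property $(P_T)$ is trivial. Suppose $(P_{j+1})$ holds, fix $\delta>0$ and take $g$ as in (7).

Truncate $\xi_j$ at a high level and recentre it in $w$. This gives a bounded function $\chi(z,w)$ with $\mathbb E\chi(z,W_{j+1})=0$ for all $z$ and $\mathbb E^\circ(\xi_j-\chi)^2\le\delta$. We apply (5) with $\chi_k=\chi(Z_j^k,W_{j+1}^k)$ and
$$B_k=b_{j+1}^k+(Q_j^*-g_\infty)(Z_j^k)+(g_\infty-g_k)(Z_j^k)+(\xi_j^k-\chi_k).$$
By $(P_{j+1})$, (2) and (7), $\limsup_n\operatorname{Av}_n(B_k^2)\le8M\delta$ a.s. Also $\operatorname{Av}_n(\rho_k\chi_k^2)\to0$.

Let $A_n=\sum_{k\le n}\gamma_kD_k^2$ and $N_n=\sum_{k\le n}\gamma_k(1-\rho_k)\chi_kD_k$. Take as $n$-th σ-field the history just before $W_{j+1}^{n+1}$ is drawn. Then $N_n$ is a square-integrable martingale with bracket $\langle N\rangle_n\le\gamma_1\|\chi\|_\infty^2A_n$. Almost surely, such a martingale converges if its bracket is bounded and is $o(\langle N\rangle_n)$ otherwise. Thus $2|N_n|\le A_n/2+O(1)$, and (5) gives
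$$\limsup_n\frac{\Lambda_n+A_n/2}{\Gamma_n}\le16M\delta\quad\text{a.s.} \tag{9}$$

Consequently the events $\Omega_k=\{\Lambda_{k-1}\le17M\delta\,\Gamma_k\}\in\mathcal F_{k-1}$ occur for all large $k$, a.s. On $\Omega_k$, (4) gives $\gamma_k\sup h_k^2\le C\delta\,\Gamma_k/\ell_k$. We now use Lemma 2.2 twice, with $c=C\delta$.

For $y_k=\mathbf 1_{\Omega_k}D_k^2$, (1) gives $\bar y_k\ge p^T\mathbf 1_{\Omega_k}\|h_k\|_{\mu_j}^2$. With (9), it follows that
$$\limsup_n\operatorname{Av}_n\big(\|h_k\|_{\mu_j}^2\big)\le C\delta .$$
For $y_k=\mathbf 1_{\Omega_k}\max_uh_k(X_j^k,u)^2$, (1) gives $\bar y_k\le M^2\|h_k\|_{\mu_j}^2$. Hence
$$\limsup_n\operatorname{Av}_n\big(\max_uh_k(X_j^k,u)^2\big)\le C\delta .$$

Finally, $Q_j^{k-1}-Q_j^*=h_k+(g_k-g_\infty)+(g_\infty-Q_j^*)$. By (7) and (2), the last two bounds remain true with $Q_j^{k-1}-Q_j^*$ in place of $h_k$. Letting $\delta\to0$ along a sequence proves (6) and $(P_j)$.

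**4. Greedy policies.** By telescoping, the expected cost of any policy $\pi$ equals
$$\mathbb EV_0^*(X_0)+\sum_j\mathbb E^\pi\big[Q_j^*(Z_j)-V_j^*(X_j)\big].$$
So the optimal cost is $\mathbb EV_0^*(X_0)$. If $\pi$ is greedy for $\bar Q^n$, the $j$-th integrand is at most $2\max_u|\bar Q_j^n-Q_j^*|(X_j,u)$. The upper bound in (1) holds for every policy, so the excess cost is at most $2M\sum_j\|\bar Q_j^n-Q_j^*\|_{\mu_j}$.

It remains to show that (iii) implies (i). In the three examples below, unspecified costs are zero.

**5. The series must diverge.** Suppose $\Gamma_\infty<\infty$. Take $T=1$, a single control, $L_0=1$, and $X_0$ uniform on a cube of volume $v=3\Gamma_\infty$. Let $m_k=\mathbb E\|Q_0^k\|_{L^1(\mu_0)}$. Since $\mathbb E|\Delta_0^k|\le1+m_{k-1}$,
$$1+m_k\le(1+\gamma_k/v)(1+m_{k-1}).$$
Hence $m_k\le e^{1/3}-1<\frac12$, and $\mathbb E\|\bar Q_0^n\|_{L^1(\mu_0)}\le\frac12$. As $Q_0^*=1$, Fatou's lemma shows that (iii) fails. From now on we may assume $\Gamma_n\to\infty$.

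**6. The steps must vanish.** Suppose $\rho_k\ge\rho>0$. Take $T=2$ and $S=\{0\}$, with a single control at date 0. At date 1 there are two controls, drawn uniformly. The first costs 0 and the second costs a fair random sign. Then $Q^*=0$, and all iterates lie in $[-1,1]$.

The estimate $q_k$ for the second control has mean zero. It is updated with probability $\frac12$, so $\mathbb E|q_k|\ge\rho/2$ for $k\geq1$. Therefore $\mathbb EV_1^k=\mathbb E\min(0,q_k)\le-\rho/4$. From
$$\mathbb EQ_0^k=(1-\rho_k)\mathbb EQ_0^{k-1}+\rho_k\mathbb EV_1^{k-1}$$
we get $\limsup_n\mathbb E\bar Q_0^n\le-\rho/4$. By boundedness, (iii) fails.

**7. Exploration must persist.** Suppose $p_k\to0$, so that $\delta_n=\operatorname{Av}_n(p_k)$ decreases to 0. Take $T=2$ and $X_0=0$. At date 0, one control is drawn with probability $p_k$ and leads to $X_1=0$. The other leads to a state with law $\nu$, where $\nu(\{0\})=0$. At date 1 there is a single control, with cost $\mathbf 1_{\{x=0\}}$. Thus $Q_1^*(0)=1$ and $\mu_1(\{0\})=\frac12$.

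Use (5) with $g=0$ and $\chi_k=0$. Since $1-p_k\ge\frac12$, it gives
$$\mathbb E\int(\bar Q_1^n)^2d\nu\le4\delta_n .$$
By induction $|\Delta_1^k|\le2^{k-1}$, whatever $\nu$ is. As $K$ is uniformly continuous, there are positive numbers $r_n\downarrow0$, independent of $\nu$, such that $|\bar Q_1^n(x)-\bar Q_1^n(0)|\le1/n$ for $|x|\le r_n$.

Let $\nu$ put mass $\sqrt{\delta_n}-\sqrt{\delta_{n+1}}$ at a point of norm $r_n$ for each $n$, and its remaining mass at any nonzero point. Then $\nu(|x|\le r_n)\ge\sqrt{\delta_n}$, so
$$\mathbb E\,\bar Q_1^n(0)^2\le2/n^2+8\sqrt{\delta_n}\to0 .$$
The estimate at 0 converges to the wrong value, and (iii) fails. □

*Remark 2.6.* **On-policy exploration.** With $\rho_k=k^{-\alpha}$ and $\eta_k=k^{-\beta}$, where $\alpha>0$, $\beta\ge0$ and $\alpha+d\beta\le1$, conclusion (6) holds for the ε-greedy rule on every problem. This includes the mountain car task of [BGRS06] stopped at a finite horizon, although its Q-functions are discontinuous and its state laws have an atom at the left wall. On the other hand, step 7 applies however slowly $p_k$ tends to zero. Trying each control infinitely often, as suggested in [BGRS06, Remark 2.3], is therefore not sufficient on general problems.

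**2.5. Convergence without averaging.** We give two on-policy results for the iterates themselves. The first keeps the kernel and puts conditions on the problem.

**Theorem 2.7.** *Assume (K) and $\int|x|K(x)\,dx<\infty$, and let $s\in(0,1]$. Suppose that, for each $j<T$, the state marginal of $\mu_j$ has a bounded density, and $Q_j^*$ agrees $\mu_j$-a.e. with some $g\in L^2$ satisfying $\|g(\cdot+y)-g\|_{L^2}\le C|y|^s$ for all $y$. If*
$$\sum_k\rho_k\eta_k^d=\infty,\qquad\sum_k\rho_k^2\eta_k^d<\infty,\qquad\sum_k\rho_k\eta_k^{d+2s}<\infty,$$
*then $\|Q_j^k-Q_j^*\|_{\mu_j}\to0$ a.s., for every soft rule and every $j$.*

Jumps are allowed: bounded, compactly supported functions of bounded variation qualify with $s=\frac12$. The choice $\rho_k=k^{-\alpha}$, $\eta_k=k^{-(1-\alpha)/d}$ with $0<\alpha<1$ works for all $s$ at once.

**Proof.** Minkowski's inequality and the density bound give $\|Q_j^*-g_k\|_{\mu_j}\le C\eta_k^s$. The derivation of (8) used only softness. By backward induction it yields
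$$\sum_k\gamma_k\mathbb Ea_j^{k-1}<\infty\quad\text{for all }j. \tag{10}$$

Let $\kappa$ bound the densities, and define $\mathcal K_ke(z)=\langle\varphi_{k,z},e\rangle_{\mu_j}$. By Schur's test, $\mathcal K_k$ has norm at most $\kappa$ on $L^2(\mu_j)$. Also $\|\varphi_{k,z}\|_{\mu_j}^2\le\kappa\varphi_k(0)$. With $e=Q_j^{k-1}-Q_j^*$, we obtain
$$a_j^k\le a_j^{k-1}+2\gamma_k\Delta_j^k\,\mathcal K_ke(Z_j^k)+\kappa\gamma_k\rho_k(\Delta_j^k)^2 .$$
Here $\Delta_j^k=\xi_j^k+b_{j+1}^k-e(Z_j^k)$, and $\xi_j^k\,\mathcal K_ke(Z_j^k)$ is conditionally centred. By (1), (3) and Cauchy–Schwarz,
$$\mathbb E[a_j^k\mid\mathcal F_{k-1}]\le a_j^{k-1}+C\gamma_k\big(a_j^{k-1}+a_{j+1}^{k-1}+\rho_k\big).$$
The last term is a.s. summable. A nonnegative supermartingale perturbed by summable terms converges a.s. [RS71], so $a_j^k$ has a limit. By (10) and $\sum\gamma_k=\infty$, the limit is zero. □

The second result covers all problems but uses a discontinuous kernel, which [BGRS06] permits. For regression with i.i.d. data, recursive local averages of this kind are classical [GKKW02, Chapter 25].

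**Theorem 2.8.** *Let the $\eta_k$ be powers of 2 tending to 0. In Algorithm 2.3, replace $K((x-X_j^k)/\eta_k)$ by the indicator that $x$ and $X_j^k$ lie in the same dyadic cube of side $\eta_k$. If $\sum\rho_k\eta_k^d=\infty$ and $\sum\rho_k^2<\infty$, then $\|Q_j^k-Q_j^*\|_{\mu_j}\to0$ a.s., for every problem, every soft rule and every $j$.*

**Proof.** Let $H_j^m=\sup_{k\ge m}|Q_j^k-Q_j^*|$. We show by backward induction that $H_j^0\in L^2(\mathbb P\otimes\mu_j)$ and that $H_j^m\to0$ in this space. Since $H_j^m$ is monotone in $m$, this implies the theorem.

By the induction hypothesis (trivially if $j=T-1$), $\sup_k\mathbb E(Y_j^k)^2<\infty$, and the random functions
$$\theta^m(z)=\int\sup_{k\ge m}|V_{j+1}^k-V_{j+1}^*|(f_j(z,w))\,\mathbb P_{W_{j+1}}(dw),\qquad m\geq0,$$
belong to $L^2(\mathbb P\otimes\mu_j)$ and decrease to 0 there.

For $z=(x,u)$, let $I_k(z)$ be the product of $\{u\}$ and the cube of side $\eta_k$ containing $x$. Let $\Pi_kh(z)$ be the $\mu_j$-average of $h$ over this cell, and put $\mathcal Mh=\sup_k\Pi_k|h|$. Doob's inequality gives $\|\mathcal Mh\|_{\mu_j}\le2\|h\|_{\mu_j}$. For $\mu_j$-a.e. $z$,
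$$\inf_k\frac{\mu_j(I_k(z))}{\eta_k^d}>0,\qquad\Pi_k|Q_j^*-Q_j^*(z)|(z)\to0 .$$
For the first claim, note that within a cell of side $\eta_1$, the maximal cells with ratio below $t$ are disjoint and have total measure at most $t\eta_1^d$. The second follows from martingale convergence applied to $|Q_j^*-r|$ for rational $r$.

Fix such a $z$ and let $e_k=(Q_j^k-Q_j^*)(z)$. Since $Q_j^{k-1}$ is constant on $I_k(z)$,
$$\begin{aligned}e_k&=e_{k-1}+\rho_k\mathbf 1_{\{Z_j^k\in I_k(z)\}}\big(Y_j^k-Q_j^*(z)-e_{k-1}\big)\\&=(1-\alpha_k)e_{k-1}+\alpha_ky_k+N_k-N_{k-1}.\end{aligned}$$
Here $\alpha_k=\rho_k\mathbb P(Z_j^k\in I_k(z)\mid\mathcal F_{k-1})$, the variable $y_k$ is the mean of $Y_j^k-Q_j^*(z)$ given $\mathcal F_{k-1}$ and $Z_j^k\in I_k(z)$, and $N$ is a martingale with $N_0=0$. By (1) and (3), we have $\sum\alpha_k=\infty$ and
$$|y_k|\le C\big(\Pi_k|Q_j^*-Q_j^*(z)|+\mathcal M\theta^{k-1}\big)(z),$$
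$$\mathbb E(N_k-N_{k-1})^2\le C\rho_k^2\big(1+Q_j^*(z)^2+\mathbb Ee_{k-1}^2\big).$$
Thus $y_k\to0$ a.e. and $\sup_k|y_k|\in L^2(\mathbb P\otimes\mu_j)$.

Solving the recursion and summing by parts gives, for $n\ge m$,
$$|e_n|\le|e_m|\prod_{m<k\le n}(1-\alpha_k)+\sup_{k>m}|y_k|+2\max_{m\le k\le n}|N_k-N_m|. \tag{11}$$
Take $m=0$, square, integrate and apply Doob's inequality to $N$. This gives
$$\mathbb Ea_j^n\le C+C\sum_{k\le n}\rho_k^2(1+\mathbb Ea_j^{k-1}),$$
so $\mathbb Ea_j^n$ is bounded by Gronwall's lemma. Hence $N_k$ converges a.e. and $\sup_k|N_k|\in L^2(\mathbb P\otimes\mu_j)$. Now (11) shows that $H_j^0$ is square integrable and that $e_n\to0$ a.e. Dominated convergence completes the induction. □

## 3. The Cantor Task

We now show that, for kernels satisfying (K), the conclusion of Theorem 2.7 cannot hold on all problems. By Theorem 2.5, only parameters with $\rho_k\to0$ and $\sum\rho_k\eta_k^d=\infty$ need to be considered.

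**Theorem 3.1.** *Assume (K), $\rho_k\to0$ and $\sum\rho_k\eta_k^d=\infty$. There are a problem and a soft rule for which*
$$\limsup_k\|Q_1^k-Q_1^*\|_{\mu_1}=\infty\quad\text{a.s.}$$
*The problem has $T=2$, a compact state space, continuous deterministic dynamics and continuous costs bounded by 1. The rule chooses between two controls. Its probabilities are fixed in advance, lie in $[\frac14,\frac34]$ and converge uniformly to $\frac12$.*

The idea is to introduce small errors at many spatial scales, from the finest to the coarsest. Each is learned too quickly for the finer ones to be forgotten, so they add up. A similar accumulation across scales underlies the failure of maximal regularity in the supremum norm for semigroups [Bai80].

**Proof.** **1. The task.** Equip $\Sigma=\{-1,1\}^{\mathbb N}$ with the uniform measure, and write $\|\cdot\|$ for its $L^2$ norm. For a unit vector $\mathbf e$, let
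$$x(\sigma)=\sum_{i\ge1}r_i\sigma_i\,\mathbf e,\qquad S=x(\Sigma).$$
The scales will be chosen with $r_0=1$ and $0<r_{i+1}\le r_i/3$, so $x$ is a homeomorphism onto $S$. Let $x_i$ be the sum of the first $i$ terms. Distinct values of $x_i$ are at least $r_i$ apart, and any partial tail after index $i$ has norm at most $\frac32r_{i+1}$.

Put $m_n=16^n(n+4)^2$, $l_0=0$ and $l_n=l_{n-1}+m_n+1$. The initial state is $x(\sigma^\circ)$ with $\sigma^\circ$ uniform. The control $U_0\in\{-1,1\}$ multiplies the digits of ranks $l_1,l_2,\dots$ and leaves the others unchanged, producing $X_1=x(\sigma)$. At date 1 there is a single control, with cost
$$L_1(x(\sigma))=\sum_{n\ge1}2^{-n}\sigma_{l_n}.$$
The other costs vanish. Thus $Q_1^*=L_1$, and $\mu_1$ corresponds to the uniform measure. We regard $Q_1^k$ as a function on $\Sigma$.

Each episode is either *neutral*, with $U_0$ uniform, or of *type* $(n,i)$ with $l_{n-1}<i<l_n$. In the latter case
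$$\mathbb P(U_0=u\mid\sigma^\circ)=\tfrac12\big(1+2^{-n}u\,\sigma^\circ_{l_n}\sigma^\circ_i\big).$$
The codes $\sigma^k$ of the states $X_1^k$ are independent. For type $(n,i)$, the code has density $1+2^{-n}\sigma_{l_n}\sigma_i$. Its first $l_n-1$ digits are then uniform, and the conditional mean of the cost given these digits is
$$t_i=F+4^{-n}\sigma_i,\qquad F=\sum_{n'<n}2^{-n'}\sigma_{l_{n'}}. \tag{12}$$

**2. A spectral bound.** For each $J$ and $s>0$ there is $\lambda(J,s)>0$ with the following property. For any $J$ points $y_1,\dots,y_J$ at mutual distances at least $s$, the eigenvalues of the matrix $J^{-1}K(y_a-y_{a'})$ are at least $\lambda(J,s)$.

We recall the standard argument (see [Wen05, Chapter 12]). Take an even $\psi$ with $\psi(0)=1$ whose Fourier transform is smooth, nonnegative and compactly supported. After a dilation, $|\psi(y)|\le1/(2J)$ for $|y|\ge s$. The matrix $\psi(y_a-y_{a'})$ is then at least $\frac12\mathrm{Id}$. Since $\hat K\ge c\hat\psi$ for some $c>0$, the claim follows.

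**3. Choice of scales and episodes.** We proceed by induction on $n$. Suppose the scales up to rank $l=l_{n-1}$ and the types up to episode $k'_{n-1}$ have been fixed, with $k_0'=0$. Put $N=l_n-1$, and choose $\delta>0$ with
$$2\delta m_n(n+2+2m_n)\le1 .$$
Let $\operatorname{osc}$ be the modulus of continuity of $K$. Set $s_{l+1}=r_l/(3\eta_1)$. For $i=l+1,\dots,N$ in turn, choose first $\tau_i$ and then $s_{i+1}\in(0,s_i/3]$ so that
$$e^{-\lambda(2^i,s_i)\tau_i}\le\delta,\qquad(\tau_i+1)\operatorname{osc}(6s_{i+1})\le\delta. \tag{13}$$
Let $\tau=\sum_{l<i\le N}(\tau_i+1)$.

There are arbitrarily late intervals of episodes on which the steps sum to at least $\tau$ and $h/2\le\eta_k\le h$ for some $h\le\eta_1$. Otherwise, grouping late episodes by the dyadic range of $\eta_k$ would give $\sum\rho_k\eta_k^d<\infty$. Choose such an interval starting at $k_n+1$, with $k_n>k'_{n-1}$ so large that
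$$(n+2)^2e^{2\tau}\tau\rho_{k_n}\le2^{-n}. \tag{14}$$
Set $r_i=hs_i$ for $l<i\le N$.

Within this interval, run consecutive phases $i=N,N-1,\dots,l+1$. Phase $i$ consists of episodes of type $(n,i)$ whose steps sum to a number in $[\tau_i,\tau_i+1]$. Let $k'_n$ be the last episode of the last phase. The episodes in $(k'_{n-1},k_n]$ are neutral.

Let $R^k$ be defined by the same recursion as $Q_1^k$, with the same codes and costs, but with $x_N$ in place of $x$ inside the kernel. It is a function of the first $N$ digits and does not depend on the scales still to be chosen. In steps 4 and 5 we condition on $\mathcal F_{k_n}$ and work on the event $\|R^{k_n}\|\le n+1$.

**4. The mean trajectory.** On functions of the first $N$ digits, let $P_i$ be the conditional expectation given the first $i$ digits, and let
$$\mathcal K_{k,i}q(\sigma)=\int K\Big(\frac{x_i(\sigma)-x_i(\sigma')}{\eta_k}\Big)q(\sigma')\,d\sigma' .$$
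These operators are symmetric and satisfy $\mathcal K_{k,i}=P_i\mathcal K_{k,i}P_i$. For $k_n<k\le k_n'$ and $l<i\le N$, steps 1 and 2 give
$$\lambda(2^i,s_i)P_i\le\mathcal K_{k,i}\le P_i,\qquad\|\mathcal K_{k,N}-\mathcal K_{k,i}\|\le\operatorname{osc}(6s_{i+1}).$$
By (12), the conditional mean $q_k$ of $R^k$ satisfies, during phase $i$,
$$q_k-t_i=(\mathrm{Id}-\rho_k\mathcal K_{k,N})(q_{k-1}-t_i).$$

All these factors are contractions. By (13), replacing $\mathcal K_{k,N}$ with $\mathcal K_{k,i}$ changes their product over the phase by at most $\delta$, and the new product is within $\delta$ of $\mathrm{Id}-P_i$. Since $P_it_i=t_i$, phase $i$ acts as
$$q\mapsto t_i+(\mathrm{Id}-P_i)q, \tag{15}$$
up to an error of norm at most $2\delta\|q-t_i\|$.

As $\|t_i\|\le1$, each phase increases $\|q\|$ by at most 2. So $\|q-t_i\|\le n+2+2m_n$ at the start of every phase. The maps (15) are nonexpansive, so the accumulated error is at most 1, by the choice of $\delta$.

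Composed in the order $i=N,\dots,l+1$, the maps (15) send every $q$ to
$$F+4^{-n}\sum_{l<i\le N}\sigma_i .$$
By orthogonality this has norm at least $4^{-n}\sqrt{m_n}=n+4$. Therefore $\|q_{k'_n}\|\ge n+3$.

**5. The fluctuations.** We have $\|R^k-R^{k-1}\|\le\rho_k(1+|R^{k-1}(\sigma^k)|)$. The first $N$ digits of $\sigma^k$ are uniform and independent of the past. So, with $v_k=1+(\mathbb E\|R^k\|^2)^{1/2}$,
$$\big(\mathbb E\|R^k-R^{k-1}\|^2\big)^{1/2}\le\rho_kv_{k-1}.$$
It follows that $v_k\le(1+\rho_k)v_{k-1}$, and hence $v_k\le(n+2)e^\tau$ for $k_n\le k\le k'_n$.

The difference $R^k-q_k$ equals $(\mathrm{Id}-\rho_k\mathcal K_{k,N})(R^{k-1}-q_{k-1})$ plus a martingale difference with second moment at most $\rho_k^2v_{k-1}^2$. By orthogonality and (14),
$$\mathbb E\|R^{k'_n}-q_{k'_n}\|^2\le(n+2)^2e^{2\tau}\sum_{k_n<k\le k'_n}\rho_k^2\le2^{-n}.$$
We apply Chebyshev's inequality and remove the conditioning. With probability at least $1-2^{-n}$, either $\|R^{k_n}\|>n+1$ or $\|R^{k'_n}\|\ge n+2$.

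**6. Conclusion.** In both recursions, the temporal difference at episode $k$ is at most $2^{k-1}$ in absolute value. Moreover $K$ is uniformly continuous and $|x-x_N|\le\frac32r_{l_n}$. We can therefore choose $r_{l_n}\le r_N/3$ so small that
$$\sup|Q_1^k-R^k|\le1\quad\text{for all }k\le k'_n,$$
whatever the samples and the later scales are. This completes stage $n$ of the construction, and it ensures that
$$\mathbb P\big(\max(\|Q_1^{k_n}\|,\|Q_1^{k'_n}\|)<n\big)\le2^{-n}.$$
Since $\|Q_1^*\|\le1$, the Borel–Cantelli lemma gives the divergence. After episode $k'_{n-1}$, all control probabilities at date 0 are within $2^{-n-1}$ of $\frac12$, so the rule has the stated properties. □

Theorem 2.5 applies to this task, so the averages converge while the iterates are unbounded. The rule constructed above is not ε-greedy. We leave open whether the unaveraged Gaussian iterates converge on every problem under that particular rule, or under a fixed exploration law.
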